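# Exact Conditions for Robustness of Bayesian Student-$t$ Linear Regression with Any Number of Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Student-$t$ errors are a standard way to protect a linear regression against outliers. For one response, Hayashi (2020) gave sufficient conditions under which the posterior distribution partially ignores a group of outliers. This study extends that theorem to any number of responses and gives a necessary and sufficient condition, in the form of one rank inequality. With $q$ responses and $\gamma$ degrees of freedom, the tolerated proportion is about $1/(\gamma+q)$ for parallel outliers and about $q/(\gamma+q)$ for scattered ones. We also determine the exact number of outliers that can be ignored when their directions and rates of divergence are arbitrary.

*Keywords:* Outlier, Multivariate linear regression, Partial robustness, Breakdown point, Bayesian modeling

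## 1 Introduction

A few gross errors can determine the result of a normal linear regression. A common remedy is to give the errors a $t$-distribution (Lange et al., 1989). Its Bayesian justification is the theory of conflicting information, which examines the limit of the posterior distribution as the outliers move away from the other data. Dawid (1973) developed this theory for a location parameter. Andrade and O'Hagan (2011) treated location and scale together, where rejection is only partial because an outlier leaves a trace on the scale.

Hayashi (2020, Theorem 2) considered a regression with one response, $p$ coefficients, $\gamma$ degrees of freedom (DoFs), $k$ non-outliers, and $l$ outliers $y_i=a_i+\omega b_i$. The theorem states that, under the independence Jeffreys prior, the outliers reduce to the factor $\sigma^{l\gamma}$ as $\omega\to\infty$. It assumes $l<k$, $l\gamma<k-p$, and three restrictions on the hat matrix. With $n=k+l$, Gagnon and Hayashi (2023) proved convergence for integer $\gamma$, continuous covariates, and a class of priors when $k\ge\max\{n/2+p-1/2,\ l\gamma+p+2\}$. Gagnon (2025) gave a sufficient condition for the conjugate prior and numerical evidence of its necessity.

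Less is known for $q\ge2$ responses, where an outlier has a direction as well as a size. Fernández and Steel (1999) studied the existence of the posterior distribution. For maximum likelihood estimation of location and scatter, Kent and Tyler (1991) gave existence conditions that count observations in subspaces, and Dümbgen and Tyler (2005) obtained the breakdown point $1/(\gamma+q)$ for $\gamma\ge1$.

The closest multivariate result is that of Arashi and Sadeghkhani (2026), who identified the factor that an outlying vector leaves in the posterior distribution. Under proper horseshoe-type priors, they proved convergence when $(\gamma+q)l<n+2$, and failure for parallel outliers when $(\gamma+q)l>n+q+1$. These bounds leave a gap, and the sufficient one makes no use of the directions.

This study gives exact conditions for every $q$ and every $\gamma>0$. Under the independence Jeffreys prior and for almost every $a$, Theorem 1 shows that the posterior distribution converges if and only if
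$$
(\gamma+q)(|S|-k)<(n-p)\operatorname{rank}\{(I-H_S)b_S\}
$$
for every subsample $S$ with a full-rank design, other than the set of non-outliers. Here $H_S$ is the hat matrix of the subsample. No bound on the leverages is needed, and the outliers may form a majority. Theorem 2 allows arbitrary rates of divergence and gives the exact worst-case number of outliers. Theorem 3 gives the exact condition for the conjugate prior.

The proofs start from the scale-mixture and Cauchy–Binet calculation that Fernández and Steel (1999) used for propriety, and from the greedy algorithm for bases (Edmonds, 1971). The main new step is a bound on the latent weights that is uniform in the size of the outliers.

Section 2 sets up the model and proves four lemmas. Section 3 establishes the conditions and gives examples, and Section 4 concludes.

## 2 Conflicting Information with Several Responses

Let $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^q$ be the rows of $X$ and $Y$, and put
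$$
Z=[X,Y],\qquad \nu=\gamma+q,\qquad N=n-p.
$$
A set used as a subscript selects rows. The parameters are a $p\times q$ matrix $B$ and a positive definite $q\times q$ matrix $\Sigma$.

**Model.** The observations are independent given the parameters, and
$$
\begin{cases}
f(y_i\mid B,\Sigma)=c_\gamma|\Sigma|^{-1/2}(\gamma+\delta_i)^{-\nu/2},\quad \delta_i=(y_i-B^Tx_i)^T\Sigma^{-1}(y_i-B^Tx_i),\\
\pi(B,\Sigma)\propto|\Sigma|^{-(q+1)/2}.
\end{cases}\tag{1}
$$
For $q=1$ and $\Sigma=\sigma^2$, this is the model of Hayashi (2020).

Let $K$ and $L$ index the $k$ non-outliers and the $l\ge1$ outliers. The matrices $X$ and $Y_K$ are fixed, and $Z_K$ has rank $p+q$. The outliers run through a sequence along which
$$
\rho_i\to\infty,\qquad y_i/\rho_i\to b_i\ne0\qquad(i\in L)\tag{2}
$$
for some scalars $\rho_i$. For $i\in K$, set $\rho_i=1$ and $b_i=0$. Let $b$ be the matrix with rows $b_i$, and write $\lambda_i=\log\rho_i$ and $\varrho=\prod_i\rho_i$.

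Below, $c$, $C$, and $\varepsilon$ are positive constants that depend neither on the position in the sequence nor on the variables of integration. Bounds are asserted for all sufficiently late terms of the sequence.

We use kernels of the form
$$
|\Sigma|^{-(n+q+1)/2}\prod_{i=1}^n(\gamma_i+\delta_i)^{-\nu/2},\qquad \gamma_i\ge0.\tag{3}
$$
Let $g_Y$ be $\varrho^\nu$ times (3) with all $\gamma_i=\gamma$. The posterior density is $g_Y/m_Y$, where $m_Y=\int g_Y$.

Define the limiting data $Z^\circ=[X^\circ,Y^\circ]$ by keeping the rows in $K$ and replacing row $i\in L$ by $(0,b_i)$. Let $g_b$ be (3) for these data, with $\gamma_i=\gamma$ on $K$ and $\gamma_i=0$ on $L$, and let $m_b=\int g_b$. Then $g_Y\to g_b$ uniformly on compact subsets of the parameter space, and
$$
g_b(B,\Sigma)\propto\pi(B,\Sigma)\prod_{i\in K}f(y_i\mid B,\Sigma)\prod_{i\in L}|\Sigma|^{-1/2}(b_i^T\Sigma^{-1}b_i)^{-\nu/2}.\tag{4}
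$$
The last product is the factor found by Arashi and Sadeghkhani (2026). For $q=1$, it is proportional to $\sigma^{l\gamma}$.

We say that the outliers are *partially ignored* if $m_b<\infty$, the posterior distribution is eventually proper, and it converges in total variation to $g_b/m_b$.

For $u\in\mathbb R^n$, put $w_i=e^{-2u_i}$, $W=\operatorname{diag}(w_i)$, and $u(T)=\sum_{i\in T}u_i$. Define
$$
D_M(u)=\det(M^TWM),\qquad R=D_Z/D_X,\qquad F(u)=D_X(u)^{-q/2}R(u)^{-N/2}e^{-\nu\sum_iu_i}.
$$
The same functions for the limiting data are denoted by $R^\circ$ and $F^\circ$.

**Lemma 1.** *For any data with $\operatorname{rank}Z=p+q$, the integral of (3) equals*
$$
C_0\int_{\mathbb R^n}F(u)\prod_ie^{-\gamma_iw_i/2}\,du,\tag{5}
$$
*where $C_0$ depends only on $n,p,q,\gamma$. Both $D_X$ and $R$ are nondecreasing in each $w_i$.*

*Proof.* Up to a constant, $(\gamma_i+\delta_i)^{-\nu/2}$ equals $\int w_i^{\nu/2}e^{-(\gamma_i+\delta_i)w_i/2}du_i$. Tonelli's theorem allows any order of integration. The normal integral over $B$ gives a constant times
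$$
|\Sigma|^{p/2}D_X^{-q/2}\exp\{-\operatorname{tr}(\Sigma^{-1}Q)/2\},
$$
where $Q$ is the Schur complement of $X^TWX$ in $Z^TWZ$, so that $|Q|=R$. As $N\ge q$, the inverse Wishart integral over $\Sigma$ gives a constant times $R^{-N/2}$. This proves (5).

The matrix $X^TWX$ is nondecreasing in each weight. So is $Q$, because $e^TQe=\min_\beta\sum_iw_i(y_i^Te-x_i^T\beta)^2$ for every $e\in\mathbb R^q$. ∎

Let $S_t(u)=\{i:u_i\le t\}$. Every index set $T$ satisfies
$$
u(T)=\int_{\mathbb R}\{|T|1_{t>0}-|T\cap S_t(u)|\}\,dt.\tag{6}
$$
Scan the rows of a matrix $M$ in increasing order of $u_i$, breaking ties by index, and keep each row that is outside the span of the earlier rows. We call the set $T_M$ of retained indices the *greedy set*. By construction, $|T_M\cap S_t(u)|=\operatorname{rank}M_{S_t(u)}$.

**Lemma 2.** *If a fixed matrix $M$ has full column rank $j$, then, uniformly in $u$,*
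$$
-\tfrac12\log D_M(u)=u(T_M)+O(1)=\int_{\mathbb R}\{j1_{t>0}-\operatorname{rank}M_{S_t(u)}\}\,dt+O(1).
$$

*Proof.* The Cauchy–Binet formula gives
$$
D_M(u)=\sum_{|T|=j}(\det M_T)^2e^{-2u(T)}.\tag{7}
$$
If $\det M_T\ne0$, then $|T\cap S_t(u)|\le\operatorname{rank}M_{S_t(u)}$ for all $t$, and (6) gives $u(T)\ge u(T_M)$. Thus, (7) lies between two constant multiples of $e^{-2u(T_M)}$. The second equality is (6). ∎

**Lemma 3.** *The outliers are partially ignored if*
$$
\varrho^\nu F(u)\le Ce^{-\varepsilon\|u-\lambda\|_1}\qquad\text{for all }u\in[0,\infty)^n.\tag{8}
$$

*Proof.* We may take $\varepsilon\le1$. Split a general $u\in\mathbb R^n$ into its positive and negative parts, $u=u^+-u^-$. The monotonicity in Lemma 1 gives $F(u)\le F(u^+)\prod_ie^{\nu u_i^-}$. Moreover, $e^{\nu u_i^-}e^{-\gamma w_i/2}\le Ce^{-u_i^-}$. With $u=v+\lambda$, it follows that
$$
\varrho^\nu F(u)\prod_ie^{-\gamma w_i/2}\le Ce^{-\varepsilon\|v\|_1}\qquad(v\in\mathbb R^n).
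$$
The rows $(x_i,y_i)/\rho_i$ converge to those of $Z^\circ$. For fixed $v$, the left side therefore converges to $F^\circ(v)\prod_{i\in K}\exp(-\gamma e^{-2v_i}/2)$. Dominated convergence and Lemma 1 give $m_Y\to m_b<\infty$. Since $g_Y\to g_b$ pointwise, Scheffé's lemma completes the proof. ∎

To prove necessity, we need to locate posterior mass far from the fit of the non-outliers. Fix a compact parameter set $E$ of positive measure. For a $p\times q$ matrix $\Theta$ and a positive definite matrix $A$, put
$$
E(\Theta,A)=\{(\Theta+BA,\ A\Sigma A):(B,\Sigma)\in E\}.
$$
These sets eventually avoid any given compact set if $|A|\to0$, if $|A|\to\infty$, or if $A=I$ and $\|\Theta\|\to\infty$.

**Lemma 4.** *The integral of (3) over $E(\Theta,A)$ is at least*
$$
c|A|^{-N}\prod_i\{\gamma_i+\|x_i\|^2+\|A^{-1}(y_i-\Theta^Tx_i)\|^2\}^{-\nu/2},
$$
*where $c$ does not depend on $\Theta$, $A$, or the data.*

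*Proof.* The map from $E$ to $E(\Theta,A)$ has Jacobian $|A|^{p+q+1}$, and it multiplies the determinant factor in (3) by $|A|^{-(n+q+1)}$. It turns $\delta_i$ into the quadratic form of $\Sigma^{-1}$ at $A^{-1}(y_i-\Theta^Tx_i)-B^Tx_i$. The bound follows because $B$, $\Sigma$, and $\Sigma^{-1}$ are bounded on $E$. ∎

For a subspace $V\subseteq\mathbb R^q$, let $P_V$ be the orthogonal projection onto $V$, and let $l(V)=\#\{i\in L:b_i\in V\}$.

**Corollary 1.** *The outliers can be partially ignored only if*
$$
\nu\,l(V)<N\dim V\qquad\text{for every subspace }V\ne\{0\}.\tag{D}
$$
*If (D) fails, then $m_b=\infty$ and $m_Y^{-1}\int_{E'}g_Y\to0$ for every compact set $E'$.*

*Proof.* Suppose that $V$ violates (D). Apply Lemma 4 to the limiting data, with $\Theta=0$, $A=\eta P_V+P_{V^\perp}$, and $\eta\to\infty$. The integral of $g_b$ over $E(0,A)$ is at least $c\eta^{\nu l(V)-N\dim V}\ge c$. These sets leave every compact set, so $m_b=\infty$. Fatou's lemma gives $m_Y\to\infty$, whereas $\int_{E'}g_Y$ remains bounded. ∎

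## 3 Necessary and Sufficient Conditions for Rejecting Outliers

We begin with the linear paths $Y=a+\omega b$, where $\omega\to\infty$ and $\rho_i=\omega$ on $L$. For $S\subseteq\{1,\dots,n\}$, define
$$
r(S)=\operatorname{rank}X_S,\qquad d(S)=\operatorname{rank}[X_S,b_S]-r(S).
$$
If $r(S)=p$, then $d(S)=\operatorname{rank}\{(I-H_S)b_S\}$, where $H_S=X_S(X_S^TX_S)^{-1}X_S^T$.

Some restriction on $a$ is unavoidable, because exact fits can make the posterior distribution improper. We call $a$ *regular* if, whenever $|T|=p+q$ and $r(T)=p$, the polynomial $\omega\mapsto\det[X_T,a_T+\omega b_T]$ is nonzero and has degree $d(T)$. For every $X$ and $b$, Lebesgue-almost every $a$ is regular (see Appendix A).

**Theorem 1 (Robustness along linear paths).** *Consider model (1) with $Y=a+\omega b$ and regular $a$. The outliers are partially ignored if and only if*
$$
\nu(|S|-k)<N\,d(S)\qquad\text{for every }S\ne K\text{ with }r(S)=p.\tag{R}
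$$
*If (R) fails, the posterior distributions are proper for large $\omega$ but are not tight along any sequence $\omega\to\infty$.*

*Proof.* Put $h(S)=|S|-r(S)$ and
$$
\begin{aligned}
\chi(S)&=\nu(|S|-k)+q\{p-r(S)\}-Nd(S),\\
\psi(S)&=-\nu(n-|S|)+q\{p-r(S)\}+N\{q-h(S)\}^+.
\end{aligned}
$$

*Step 1: the signs of $\chi$ and $\psi$.* We have $\chi(K)=0$. Adding to $S$ a row that increases $r(S)$ leaves $d(S)$ unchanged, and so increases $\chi(S)$ by $\gamma$. Every set can be enlarged in this way until $r(S)=p$. Hence, (R) is equivalent to $\chi(S)<0$ for all $S\ne K$.

Whether or not (R) holds,
$$
\psi(S)\le-\gamma(n-|S|).\tag{9}
$$
For $h(S)\ge q$, this follows from $p-r(S)\le n-|S|$. For $h(S)<q$, direct calculation gives $\psi(S)=-\gamma(n-|S|)-(N-q)h(S)$.

*Step 2: the choice of a minor.* Fix $u\ge0$ and put $\mu=\log\omega>0$. Write $S_t=S_t(u)$, and let $r_t,d_t,h_t$ be the values of $r,d,h$ at $S_t$. They vanish for $t<0$.

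Let $J$ and $G$ be the greedy sets of $X$ and $[X,b]$. If $x_i$ is outside the span of the earlier rows of $X$, then $(x_i,b_i)$ is outside the span of the earlier rows of $[X,b]$. Thus, $J\subseteq G$. For $i\notin J$, define
$$
\alpha_i=u_i-\mu1_{i\in G},
$$
and let $U$ consist of $q$ indices outside $J$ with the smallest $\alpha_i$.

The rows of $[X,b]$ in $J\cup(U\cap G)$ are independent, so $d(J\cup U)\ge|U\cap G|$. Regularity then gives $|\det Z_{J\cup U}|\ge c\omega^{|U\cap G|}$, with one constant for the finitely many index sets. Keeping only this term of (7) yields $D_Z^{-1/2}\le Ce^{u(J)+\alpha(U)}$. By Lemma 2 for $X$, we have $R^{-1/2}\le Ce^{\alpha(U)}$ and
$$
\log F(u)\le C+\int_0^\infty\{-\nu(n-|S_t|)+q(p-r_t)\}\,dt+N\alpha(U).\tag{10}
$$

*Step 3: evaluation of $\alpha(U)$.* Counting the indices outside $G$ and those in $G\setminus J$ separately gives
$$
n_t:=\#\{i\notin J:\alpha_i\le t\}=(h_t-d_t)+d_{t+\mu}.
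$$
The number of $i\in U$ with $\alpha_i\le t$ is $\min(q,n_t)$. Let $\tau=\max(0,\max_{i\in U}\alpha_i)$. The minimum equals $q$ for $t\ge\tau$, and $n_t$ for $0\le t<\tau$. It also equals $n_t$ for $t<0$, because then $n_t=d_{t+\mu}\le q$. By (6),
$$
\alpha(U)=\int_{-\infty}^\tau(q1_{t>0}-n_t)\,dt=\int_0^\tau(q-h_t)\,dt-\int_\tau^{\tau+\mu}d_t\,dt.
$$
Substitute this into (10), and spread $\log\varrho^\nu=\nu l\mu$ evenly over the interval $\mathcal I=[\tau,\tau+\mu]$. We obtain
$$
\log\{\varrho^\nu F(u)\}\le C+\int_{\mathcal I}\chi(S_t)\,dt+\int_{[0,\infty)\setminus\mathcal I}\psi(S_t)\,dt.\tag{11}
$$
For fixed large $\omega$, (9) and (11) give $F(u)\le C_\omega e^{-\gamma\|u\|_1}$ for $u\ge0$. Treating negative coordinates as in Lemma 3 shows that the posterior distribution is proper.

*Step 4: sufficiency.* Under (R), Step 1 provides $\varepsilon>0$ such that, for every $S$,
$$
\chi(S)\le-\varepsilon|S\triangle K|,\qquad\psi(S)\le-\varepsilon(n-|S|).
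$$
Insert these bounds into (11) and collect the contribution of each index. An index $i\in K$ is counted for $t\in[0,u_i)$, a set of length $u_i$. An index $i\in L$ is counted for $t\in[0,u_i)\triangle\mathcal I$, a set of length at least $|u_i-\mu|$. Therefore, the right side of (11) is at most $C-\varepsilon\|u-\lambda\|_1$, and Lemma 3 applies.

*Step 5: necessity.* Suppose that $S\ne K$, $r(S)=p$, and $\chi(S)\ge0$. Let $\Theta$ be the least squares coefficient of $b_S$ on $X_S$. Let $V$ be the span of the residuals $b_i-\Theta^Tx_i$, $i\in S$, so that $\dim V=d(S)$. If $\Theta$ and $V$ were both zero, then $S\subsetneq K$ and $\chi(S)<0$. Hence, with $A=\omega P_V+P_{V^\perp}$, the sets $E_\omega=E(\omega\Theta,A)$ leave every compact set.

The vector $A^{-1}(y_i-\omega\Theta^Tx_i)$ is bounded for $i\in S$ and is $O(\omega)$ otherwise. Lemma 4 gives
$$
\int_{E_\omega}g_Y\ge c\,\omega^{\nu l-Nd(S)-\nu(n-|S|)}=c\,\omega^{\chi(S)}\ge c.
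$$
If the posterior distributions were tight along a sequence, some compact set $E'$ would have probability at least $1/2$ throughout. Then $m_Y\le2\int_{E'}g_Y\le C$. The probability of $E_\omega$ would be at least $c/C$, which contradicts tightness. ∎

*Remark.* For $q=1$, condition (R) has two parts. The sets with $d(S)=1$ give $l\gamma<k-p$, which is the second inequality of Hayashi (2020). The sets with $d(S)=0$ require that each $\theta\ne0$ satisfy $x_i^T\theta=b_i$ for fewer than $k$ indices. This requirement replaces $l<k$ and the restrictions on the hat matrix.

**Corollary 2.** *Suppose that any $p$ rows of $X$ are linearly independent.*

*(i) If $k\ge l+p$, then (R) is equivalent to (D).*

*(ii) For almost every $b_L$, condition (R) holds if and only if $\nu<N$ and $\nu l<qN$.*

*Proof.* Proper subsets of $K$ always satisfy the inequality in (R).

(i) A set with fewer than $p$ non-outliers has $|S|\le l+p-1<k$ and satisfies the inequality. For any other set, $d(S)=\operatorname{rank}b_{S\cap L}$ and $|S|-k\le|S\cap L|$, with equality when $K\subseteq S$. The resulting inequalities are those in (D).

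(ii) Necessity follows by taking $S=K\cup\{i\}$, $i\in L$, and $S=K\cup L$.

For sufficiency, choose $J\subseteq S$ of size $p$ with as many non-outliers as possible. Then $d(S)$ is the rank of the residuals $b_i-(X_J^{-1}b_J)^Tx_i$, $i\in S\setminus J$. Those of non-outliers vanish, and those of outliers vary freely given $b_J$. Thus, for almost every $b_L$,
$$
d(S)=\min\{q,\ |S\cap L|+\min(|S\cap K|,p)-p\}.
$$
If $d(S)=q$, the inequality follows from $\nu l<qN$. If $d(S)<q$ and $|S\cap K|\ge p$, then $|S|-k\le|S\cap L|=d(S)$, and it follows from $\nu<N$. In the remaining case, $|S|=p+d(S)<p+q\le k$. ∎

We now drop both linearity and regularity. The outliers may diverge at unrelated rates and may satisfy exact linear relations.

**Theorem 2 (Robustness along arbitrary paths).** *Consider model (1). Suppose that any $p$ rows of $X$, and any $p+q$ rows of $Z_K$, are linearly independent. Consider the conditions*

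(2a) $\ \nu l<N$,

(2b) $\ \nu(l-1)<\gamma N$,

(2c) $\ q=1$ *or* $\nu(l+1)<(\gamma+1)N$.

*(i) Under (2b) and (2c), the outliers are partially ignored along a sequence (2) if and only if its directions satisfy (D).*

*(ii) They are partially ignored along every sequence (2) if and only if (2a), (2b), and (2c) hold. For $\gamma\ge1$, these reduce to $(\gamma+q)l<n-p$.*

*Proof.* (i) Necessity is Corollary 1. Assume (D). Applying it to the span of one $b_i$ gives $\nu<N$.

Fix $u\ge0$, and let $\tau$ be the $p$th smallest of the $u_i$ with $i\in K$. Define $u_i'=u_i$ on $K$ and $u_i'=\max(u_i,\tau)$ on $L$. Put
$$
v=u'-\lambda,\qquad s=\max_i(u_i'-u_i)\in[0,\tau].
$$
We compare the actual and limiting data through three inequalities:
$$
D_X(u')\le CD_{X^\circ}(v),\qquad D_X(u)\ge ce^{2s}D_{X^\circ}(v),\qquad D_Z(u')\ge cD_{Z^\circ}(v).\tag{12}
$$

The first follows from Lemma 2, since the $p$ smallest coordinates of $u'$ can be chosen in $K$. For the second, keep in (7) the term of these $p$ non-outliers. If $s>0$, exchange the last of them for an outlier with $u_i=\tau-s$. The minor is nonzero by the assumption on $X$. The third follows termwise from (7), because the rows $(x_i,y_i)/\rho_i$ converge to those of $Z^\circ$.

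Monotonicity and (12) give $R(u)\ge R(u')\ge cR^\circ(v)$. Since $\sum_i(u_i'-u_i)\le ls$ and $\nu l>q$,
$$
\varrho^\nu F(u)\le CF^\circ(v)e^{(\nu l-q)s}\le CF^\circ(v)e^{(\nu l-q)\tau}.
$$
In this proof, write $S_t=S_t(v)$, $r_t=\operatorname{rank}X^\circ_{S_t}$, and $d_t=\operatorname{rank}Z^\circ_{S_t}-r_t$. Lemma 2 gives
$$
\log\{\varrho^\nu F(u)\}\le C+\int_{\mathbb R}\phi(t)\,dt,
$$
where
$$
\phi(t)=\nu|S_t|-qr_t-Nd_t-\gamma n1_{t>0}+(\nu l-q)1_{0<t<\tau}.
$$
We examine three ranges of $t$.

For $t<0$, we have $S_t\subseteq L$ and $\phi(t)=\nu|S_t|-N\operatorname{rank}b_{S_t}$. By (D), this is negative unless $S_t$ is empty.

For $0<t<\tau$, the set $S_t$ contains exactly $r_t\le p-1$ non-outliers, and $d_t=\operatorname{rank}b_{S_t\cap L}$. By (D) and (2b),
$$
\phi(t)\le\gamma r_t-\gamma n+\nu l-q\le\nu(l-1)-\gamma N<0.
$$

For $t>\tau$, we have $r_t=p$ and $\phi(t)=\nu(|S_t|-p)-N(d_t+\gamma)$. When $d_t<q$, the assumption on $Z_K$ allows at most $p+d_t$ non-outliers in $S_t$. There are three cases.

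- If $d_t=q$, then $\phi(t)=-\nu(n-|S_t|)$, which is negative unless $S_t$ contains every index.
- If $d_t=0$, then $S_t$ contains no outlier, and $\phi(t)=-\gamma N$.
- If $1\le d_t<q$, then $\nu<N$ and (2c) give $\phi(t)\le\nu(d_t+l)-N(d_t+\gamma)\le\nu(1+l)-N(1+\gamma)<0$.

The values of $\phi$ belong to a fixed finite set. Thus, $\phi\le0$ almost everywhere, and $\phi\le-\varepsilon$ almost everywhere between $0$ and any coordinate of $v$. Consequently, $\int\phi\le-\varepsilon\|v\|_\infty$. Because $\tau$ is itself a coordinate of $v$,
$$
\|u-\lambda\|_\infty\le\|v\|_\infty+\tau\le2\|v\|_\infty.
$$
This proves (8), and Lemma 3 applies.

(ii) Condition (2a) implies (D) for all directions, so sufficiency follows from (i). If (2a) fails, parallel outliers violate (D). For the other two conditions, let $B_0$ fit $p$ of the non-outliers exactly.

Suppose that (2b) fails. Choose $\theta\ne0$ orthogonal to the covariates of $p-1$ of those non-outliers, and choose $e\in\mathbb R^q\setminus\{0\}$. Put $\Theta=B_0+\omega\theta e^T$ and $y_i=\Theta^Tx_i$ for $i\in L$. Since $x_i^T\theta\ne0$ on $L$, these outliers satisfy (2). The matrix $\Theta$ fits $p-1+l$ observations exactly. For fixed $\omega$ and $\eta\to0$, Lemma 4 shows that $E(\Theta,\eta I)$ has mass at least
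$$
c_\omega\eta^{\nu(N-l+1)-qN}=c_\omega\eta^{\gamma N-\nu(l-1)}\ge c_\omega.
$$
Hence, $m_Y=\infty$ for every $\omega$.

Suppose that (2c) fails, so that $q\ge2$. Let $e\ne0$ be the residual of one further non-outlier from $B_0$, and let $V$ be its span. Put $y_i=B_0^Tx_i+\omega e$ for $i\in L$. Then $p+1+l$ residuals from $B_0$ lie in $V$. As $\eta\to0$, the set $E(B_0,P_V+\eta P_{V^\perp})$ has mass at least
$$
c_\omega\eta^{\nu(N-l-1)-(q-1)N}=c_\omega\eta^{(\gamma+1)N-\nu(l+1)}\ge c_\omega.
$$
Again, $m_Y=\infty$.

Finally, let $\gamma\ge1$. Then (2a) implies (2b), and it implies (2c) because $\nu(l+1)\le2\nu l<2N$. ∎

*Remark.* The last two failures are not confined to exact fits. By Fatou's lemma, $m_Y\to\infty$ as the data approach either configuration. For nearby data, a proper posterior distribution therefore puts almost no mass on a given compact set. When $n$ is large relative to $p$, the worst-case proportion of outliers that can be ignored is about $\min(1,\gamma)/(\gamma+q)$.

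Next, replace the prior in (1) and (4) by the conjugate prior
$$
\pi(B,\Sigma)\propto|\Sigma|^{-(\kappa+p+q+1)/2}\exp\left[-\tfrac12\operatorname{tr}\{\Sigma^{-1}(\Psi+B^T\Lambda B)\}\right],\tag{13}
$$
where $\kappa>q-1$, and $\Psi$ and $\Lambda$ are positive definite.

**Theorem 3 (Robustness under the conjugate prior).** *Under (13), for arbitrary fixed $X$ and $Y_K$, the outliers are partially ignored along a sequence (2) if and only if*
$$
\nu\,l(V)<(n+\kappa)\dim V\qquad\text{for every subspace }V\ne\{0\}.\tag{14}
$$

*Proof.* On the sets $E(0,A)$ in the proof of Corollary 1, the ratio of (13) to the Jeffreys prior is at least $c|A|^{-(\kappa+p)}$. That proof gives necessity, with $n+\kappa$ in place of $N$.

For sufficiency, the calculation in Lemma 1 holds with $N$ replaced by $n+\kappa$ and with
$$
D_X=|\Lambda+X^TWX|,\qquad D_Z=|\operatorname{diag}(\Lambda,\Psi)+Z^TWZ|.
$$
These determinants correspond to appending $p+q$ independent rows with weights fixed at one. Monotonicity and Lemma 3 therefore remain valid without a rank assumption on the data.

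Let $u\ge0$ and $v=u-\lambda$. Then $D_X$ lies between positive constants, and expansion in principal minors gives
$$
R\ge c|I+Z^TWZ|=c\sum_{T\subseteq\{1,\dots,n\}}\det(Z_TZ_T^T)e^{-2u(T)}.
$$
Take for $T$ the members of the greedy set of $b$, ordered by $v$, that have $v_i<0$. Their directions are independent, so $\det(Z_TZ_T^T)\ge c\prod_{i\in T}\rho_i^2$. Thus, $R^{-1/2}\le Ce^{v(T)}$, and (6) yields
$$
\log\{\varrho^\nu F(u)\}\le C-\nu\|v^+\|_1+\int_{-\infty}^0\{\nu|S_t(v)|-(n+\kappa)\operatorname{rank}b_{S_t(v)}\}\,dt.
$$
For $t<0$, we have $S_t(v)\subseteq L$. By (14), the integrand is at most $-\varepsilon|S_t(v)|$, so the integral is at most $-\varepsilon\|v^-\|_1$. This proves (8). ∎

For $q=1$, condition (14) is the refined sufficient condition of Gagnon (2025).

Hayashi (2020) proposed unknown DoFs as a topic for further study. The bounds above cover priors that stay away from zero. Arashi and Sadeghkhani (2026, Remark 5) noted the corresponding fact in their setting for a prior with finite support.

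**Corollary 3.** *Give $\gamma$ an independent proper prior $\Pi$ whose support has least point $\gamma_0>0$. Suppose that the sufficient conditions of Theorem 1, 2, or 3 hold at $\gamma_0$. Then the posterior distribution of $\gamma$ concentrates at $\gamma_0$, and that of $(B,\Sigma)$ converges in total variation to the normalized kernel (4) with $\gamma=\gamma_0$.*

*Proof.* The conditions are finitely many strict inequalities. They hold on some interval $[\gamma_0,\gamma_1]$ with $\gamma_1>\gamma_0$, and the constants in (8) can be chosen uniformly there. The proof of Lemma 3 then gives $g_{Y,\gamma'}\to g_{b,\gamma}$ in $L^1$ whenever $\gamma'\to\gamma$ in this interval along the sequence.

The marginal likelihood of $\gamma$ is proportional to $\mathcal M(\gamma)=c_\gamma^n\varrho^{-\gamma}m_{Y,\gamma}$. On $[\gamma_0,\gamma_1]$, it therefore lies between constant multiples of $\varrho^{-\gamma}$. For $\gamma\ge\gamma_1$ and $x\ge0$,
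$$
\Big(1+\frac x\gamma\Big)^{\gamma+q}\ge\Big(1+\frac x{\gamma+q}\Big)^{\gamma+q}\ge\Big(1+\frac x{\gamma_1+q}\Big)^{\gamma_1+q}\ge c\Big(1+\frac x{\gamma_1}\Big)^{\gamma_1+q}.
$$
The standard $t$ density at the origin is bounded over $\gamma\ge\gamma_1$, so $\mathcal M(\gamma)\le C\mathcal M(\gamma_1)$ in that range. For small $\eta>0$, it follows that
$$
\Pr(\gamma>\gamma_0+2\eta\mid Y)\le\frac{C\varrho^{-\eta}}{\Pi([\gamma_0,\gamma_0+\eta])}\to0.
$$
Averaging the conditional posterior distributions over $\gamma$ and using the $L^1$ convergence above completes the proof. ∎

### 3.1 Example

Take $n=100$, $p=2$, and $\gamma=3$ in model (1), under the independence assumptions of Theorem 2. The table gives the largest number of outliers that are partially ignored. The first five rows follow from Theorem 2 and Corollary 1 and allow arbitrary rates. The last follows from Theorem 1 and Corollary 2.

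| $q$ | Directions of the outliers | Largest $l$ |
|---|---|---|
| 1 | arbitrary | 24 |
| 3 | all parallel | 16 |
| 3 | in one plane, no two parallel | 32 |
| 3 | any three independent | 48 |
| 9 | all parallel | 8 |
| 9 | almost every linear path | 73 |

Additional outliers can even restore robustness. Keep $p=2$ and $\gamma=3$, and let $q=3$ and $k=80$. Sixteen parallel outliers violate (D), because $\nu l=96$ and $N=94$. After four further outliers are added in general directions, $N=98$ and (D) holds. All twenty are then partially ignored.

Condition (R) can be stronger than (D). Consider the location model $x_i=1$ with $q=2$, $\gamma=1/2$, $k=6$, $l=15$, and $b_i=(1,i)^T$ for $i\in L$. No two directions are parallel, and $\nu l=37.5<40=2N$, so (D) holds. However, the $b_i$ lie on an affine line, so $d(L)=1$. Since $\nu(l-k)=22.5>20=N$, the set $S=L$ violates (R), and for regular $a$ the posterior distribution has no limit.

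## 4 Concluding remarks

This study extended the robustness theorem of Hayashi (2020) from one response to any number of responses and replaced its sufficient conditions by the exact condition (R). For a design in general position with $k\ge l+p$, the condition says that every subspace of dimension $d\ge1$ contains fewer than $d(n-p)/(\gamma+q)$ outlier directions. For data in general position and $\gamma\ge1$, all configurations of $l$ outliers are partially ignored exactly when $(\gamma+q)l<n-p$.

The covariates were held fixed throughout. Under the Jeffreys prior, the results do not decide every non-regular linear path outside the scope of Theorem 2. They also do not give the exact threshold for the horseshoe-type priors of Arashi and Sadeghkhani (2026).

## Appendix A: Regular configurations

Fix $T$ with $|T|=p+q$ and $r(T)=p$. Choose a $q\times(p+q)$ matrix $M$ whose kernel is the column space of $X_T$. Up to a nonzero constant,
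$$
\det[X_T,a_T+\omega b_T]=\det(Ma_T+\omega Mb_T).
$$
The matrix $Mb_T$ has rank $d=d(T)$, so invertible row and column operations turn it into $\operatorname{diag}(I_d,0)$. The determinant then has degree at most $d$ in $\omega$. The coefficient of $\omega^d$ is the lower right minor of order $q-d$ of the transformed $Ma_T$, with the empty minor equal to one.

Because $M$ is onto, this coefficient is a nonzero polynomial in $a$ and vanishes only on a null set. There are finitely many $T$, so almost every $a$ is regular.
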